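\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\COP}{\mathbb{COP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Dimension Estimates for Maximal Faces of Completely Positive Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
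\maketitle

\begin{abstract}
Kostyukova and Tchemisova showed that the least dimension of a maximal face of the cone of $n\times n$ completely positive matrices is $n$ for odd $n\ge5$, and is between $n$ and $n+3$ for even $n\ge6$. Their proof depends on Hildebrand's theory of copositive matrices with circulant zero supports and on general criteria for extreme and exposed rays. We give a short, self-contained proof by elementary linear algebra. The copositive matrix we need is specified through its inverse, which is built from the squared distances in a regular polygon. For even $n\ge8$, the proof also lowers the upper estimate to $n+2$.
\end{abstract}

\noindent{\bf Keywords:} completely positive cone, copositive cone, exposed ray, maximal face.

\section{Introduction}\label{S.1}

A large class of nonconvex quadratic programs can be written as linear programs over the completely positive cone $\CP(n)$ \cite{Burer}. This motivates the study of the faces of $\CP(n)$ and of its dual, the copositive cone $\COP(n)$. Dickinson \cite{Dickinson} asked for the least dimension, denoted by $low(n)$, of a maximal face of $\CP(n)$. Holmgren and Zhang \cite{HZ} gave a linear lower estimate and a quadratic upper estimate. Kostyukova and Tchemisova \cite{KT} then proved that
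\begin{equation}\label{main}
\begin{array}{ll}
low(n)=n & \mbox{for odd } n\ge5,\\[1mm]
n\le low(n)\le n+3 & \mbox{for even } n\ge6.
\end{array}
\end{equation}

For odd $n$, the proof in \cite{KT} starts from a circulant matrix whose copositivity, zero set and extremality are taken from Hildebrand \cite{Hild}, where they come from an analysis of periodic linear dynamical systems. For even $n$, a row and a column are added to such a matrix. The minimal zeros of the new matrix are classified, its extremality is proved, and its exposedness is deduced from the criteria of Dickinson and Hildebrand \cite{DH}.

We prove (\ref{main}) without using any of these results. We keep the zero supports of \cite{Hild} and the bordering operation of \cite{KT}, but start from a different matrix $A$, defined through its inverse. The zeros of $A$ are then visible as sums of two adjacent columns of $A^{-1}$. Copositivity follows from the fact that $A^{-1}$ has only two negative eigenvalues, and exposedness reduces to one three-term recurrence. In both parities we check exposedness directly, so that neither minimal zeros nor extremality have to be discussed.

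Section~\ref{S.2} fixes the notation and reproves two known lemmas. Odd orders are treated in Section~\ref{S.3} and even orders in Section~\ref{S.4}. Section~\ref{S.5} concludes the paper.

\section{Notation and basic facts}\label{S.2}

\subsection{Convex cones and their faces}

Let $\K$ be a closed convex cone with nonempty interior in a Euclidean space, and let $\K^*$ be its dual cone. A {\it face} of $\K$ is a nonempty convex subcone $\F$ such that $x,y\in\K$ and $x+y\in\F$ imply $x,y\in\F$. A face is {\it proper} if it differs from $\K$, and {\it maximal} if it is maximal by inclusion among the proper faces. Its dimension is that of its linear span.

For every nonzero $v\in\K^*$, the set $\K\cap v^\bot$ is a proper face. Conversely, every proper face lies in a face of this form: take a supporting hyperplane of $\K$ at a relative interior point of the given face.

\subsection{Copositive and completely positive matrices}

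We write $[n]:=\{1,\dots,n\}$, $\be_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $I$ for the identity matrix, and $\supp(\bx):=\{i:x_i\ne0\}$. In the space of symmetric $n\times n$ matrices with the trace inner product, consider the mutually dual cones
\begin{align*}
\COP(n)&:=\{A:\ \bx^\top A\bx\ge0\ \ \forall\bx\in\R^n_+\},\\
\CP(n)&:={\rm cone}\{\bx\bx^\top:\ \bx\in\R^n_+\}.
\end{align*}
For $A\in\COP(n)$, the set of {\it zeros} of $A$ and the associated face are
\begin{align*}
Z(A)&:=\{\bx\in\R^n_+:\ \bx^\top A\bx=0\},\\
\F(A)&:=\CP(n)\cap A^\bot={\rm cone}\{\bx\bx^\top:\ \bx\in Z(A)\}.
\end{align*}
We do not normalize zeros, and we allow $\bx=\bo$. A zero $\bx$ of a copositive matrix $D$ minimizes its quadratic form over $\R^n_+$, and therefore
\begin{equation}\label{first}
(D\bx)_i=0\qquad\forall i\in\supp(\bx).
\end{equation}

\begin{definition}
A nonzero matrix $A\in\COP(n)$ is {\rm exposed} if every $D\in\COP(n)$ with $Z(A)\subseteq Z(D)$ is a multiple of $A$.
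\end{definition}

This is another way of saying that $A$ generates an exposed ray of $\COP(n)$. The first lemma below is a case of \cite[Theorem 2.20]{Dickinson}, and the second is \cite[Lemma 3.1]{HZ}.

\begin{lemma}\label{L1}
If $A$ is exposed, then $\F(A)$ is a maximal face of $\CP(n)$.
\end{lemma}
\noindent{\bf Proof.} A proper face containing $\F(A)$ lies in $\F(D)$ for some nonzero $D\in\COP(n)$. Then $Z(A)\subseteq Z(D)$, so $D$ is a multiple of $A$ and $\F(D)=\F(A)$. $\ \Box$

\begin{lemma}\label{L2}
For $n\ge3$, we have $low(n)\ge n$.
\end{lemma}
\noindent{\bf Proof.} If vectors $\bv_1,\dots,\bv_k$ are linearly independent, then so are the matrices $(\bv_i+\bv_j)(\bv_i+\bv_j)^\top$, $i\le j$, as a change of basis shows.

A maximal face has the form $\F(A)$. Suppose that $\dim\F(A)<n$. Then $Z(A)$ does not span $\R^n$. Choose in $Z(A)$ a basis of its span, and add unit vectors to obtain $n-1$ linearly independent nonnegative vectors $\bv_1,\dots,\bv_{n-1}$. They span a hyperplane $\bw^\bot\supseteq Z(A)$. Hence $\F(A)\subseteq\F(\bw\bw^\top)$, and equality holds by maximality. This face contains all the matrices $(\bv_i+\bv_j)(\bv_i+\bv_j)^\top$, so its dimension is at least $n(n-1)/2\ge n$, a contradiction. $\ \Box$

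\medskip

It remains to find exposed matrices $A$ for which $\dim\F(A)$ is small.

\section{The Least Dimension of a Maximal Face of $\CP(n)$ for Matrices of Odd Order}\label{S.3}

In this section, all indices are taken modulo $n$.

\begin{theorem}\label{Todd}
For every odd $n\ge5$, there exist an exposed matrix $A\in\COP(n)$ and vectors $\bu^1,\dots,\bu^n\in\R^n_+$ such that
\begin{equation}\label{zeros}
Z(A)=\bigcup_{j\in[n]}\R_+\bu^j,\qquad \supp(\bu^j)=[n]\setminus\{j,j+1\}.
\end{equation}
Consequently, $low(n)=n$.
\end{theorem}

\noindent{\bf Proof.} {\it Step 1: the matrix.} Let $\bp_1,\dots,\bp_n\in\R^2$ be the consecutive vertices of a regular $n$-gon with side $2$, centered at the origin. Its circumradius is $R=1/\sin(\pi/n)>\sqrt2$. Define a symmetric matrix $M$ by
\[
M_{ii}:=-1,\qquad M_{ij}:=\|\bp_i-\bp_j\|^2-3\quad(i\ne j).
\]
The diagonals of the polygon are longer than its sides. Thus $M_{ij}=\mu_{i-j}$, where
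\begin{equation}\label{mu}
\mu_{-k}=\mu_k,\qquad \mu_0=-1,\qquad \mu_1=1,\qquad \mu_k>1\ \mbox{ for } k\not\equiv0,\pm1.
\end{equation}
If $P$ is the $n\times2$ matrix with rows $\bp_i^\top$, then
\[
M=2I+(2R^2-3)\mathbf 1\mathbf 1^\top-2PP^\top .
\]
Hence $M$ is positive definite on the $(n-2)$-dimensional space $\ker P^\top$. On the other hand, $M$ is negative definite on each plane
\[
N_j:={\rm span}\{\be_j,\ \be_{j+1}-\be_{j-1}\},
\]
since its form has the matrix ${\rm diag}(-1,\,-2-2\mu_2)$ in the displayed basis. So $M$ has $n-2$ positive and two negative eigenvalues, and we may set
\[
A:=M^{-1},\qquad q(\bx):=\bx^\top A\bx,\qquad \bu^j:=M(\be_j+\be_{j+1}).
\]

Since $u^j_i=\mu_{i-j}+\mu_{i-j-1}$, relations (\ref{mu}) show that $\bu^j$ is nonnegative, that it has the support stated in (\ref{zeros}), and that
\begin{equation}\label{entries}
(u^j_{j-2},\,u^j_{j-1},\,u^j_{j},\,u^j_{j+1},\,u^j_{j+2},\,u^j_{j+3})=(\beta,\alpha,0,0,\alpha,\beta),
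\end{equation}
where $\alpha:=\mu_1+\mu_2$ and $\beta:=\mu_2+\mu_3$ satisfy $0<\alpha<\beta$. From $A\bu^j=\be_j+\be_{j+1}$ we get $q(\bu^j)=0$ and
\begin{equation}\label{shift}
q(\bx+t\bu^j)=q(\bx)+2t(x_j+x_{j+1})\qquad\forall\bx\in\R^n,\ t\in\R.
\end{equation}

\medskip
{\it Step 2: copositivity and zeros.} We first show that, for $\bz\in\R^n$ and any $j$,
\begin{equation}\label{pos}
\bz\ne\bo,\quad z_{j-1}=z_j=z_{j+1}=0\qquad\Longrightarrow\qquad q(\bz)>0.
\end{equation}
The nonzero vector $\bw:=A\bz$ satisfies $\bv^\top M\bw=\bv^\top\bz=0$ for all $\bv\in N_j$. In particular, $\bw\notin N_j$. If $q(\bz)=\bw^\top M\bw\le0$, then $M$ is negative semidefinite on the three-dimensional space $N_j+\R\bw$. This is impossible, because $M$ has $n-2$ positive eigenvalues.

Now let $\bx\ge\bo$. Take the largest $t\ge0$ for which $\by:=\bx-t\bu^1\ge\bo$. Then $y_j=0$ for some $j$. Put
\[
r:=y_{j+1}/\alpha\ge0,\qquad s:=y_{j-1}/\alpha\ge0,\qquad \bz:=\by-r\bu^{j-1}-s\bu^j .
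\]
By (\ref{entries}), we have $z_{j-1}=z_j=z_{j+1}=0$. Three applications of (\ref{shift}) give
\[
q(\bx)=q(\bz)+2\alpha rs+2t(y_1+y_2).
\]
All three terms are nonnegative, the first by (\ref{pos}). Thus $A$ is copositive.

Suppose that $q(\bx)=0$. Then $\bz=\bo$ and $rs=0$, so $\by=\lambda\bu^k$ for some $k$ and some $\lambda\ge0$. Moreover, $t\lambda(u^k_1+u^k_2)=0$, so $t=0$, or $\lambda=0$, or $k=1$. In each case, $\bx=\lambda\bu^k+t\bu^1$ lies on $\R_+\bu^k$ or on $\R_+\bu^1$. This proves (\ref{zeros}).

\medskip
{\it Step 3: exposedness.} Let $D\in\COP(n)$ and $Z(A)\subseteq Z(D)$. By (\ref{first}), there are numbers $a_j,b_j$ such that
\[
D\bu^j=a_j\be_j+b_j\be_{j+1}\qquad\forall j.
\]
Evaluate the identity $(\bu^k)^\top D\bu^j=(\bu^j)^\top D\bu^k$ for $k=j+1$ and for $k=j+2$. By (\ref{entries}), this gives
\[
\alpha a_j=\alpha b_{j+1},\qquad \beta a_j+\alpha b_j=\alpha a_{j+2}+\beta b_{j+2}.
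\]
Hence $b_j=a_{j-1}$ for all $j$, and the differences $d_j:=a_{j+1}-a_j$ satisfy
\[
(\alpha+\beta)d_j=-\alpha(d_{j-1}+d_{j+1}).
\]
At an index where $|d_j|$ is largest, we obtain $(\alpha+\beta)|d_j|\le2\alpha|d_j|$. Since $\beta>\alpha$, all $d_j$ vanish. Therefore all $a_j$ and $b_j$ are equal to one number $c$, that is,
\[
(D-cA)\bu^j=\bo\qquad\forall j.
\]
As $n$ is odd, $\sum_{k=0}^{n-1}(-1)^k\bu^{j+k}=2M\be_j$ for every $j$. So the vectors $\bu^j$ span $\R^n$, and $D=cA$. Thus $A$ is exposed.

\medskip
By Lemma~\ref{L1}, the face $\F(A)$ is maximal. It is generated by the $n$ matrices $\bu^j(\bu^j)^\top$, so $low(n)\le n$. Lemma~\ref{L2} gives equality. $\ \Box$

\begin{remark}
The supports in (\ref{zeros}) are those studied in \cite{Hild}. The idea in Step~2 of passing to a facet of the orthant, where the form is a positive semidefinite form plus one off-diagonal term, appears in \cite[Theorem 2.9]{Hild}. Testing a matrix by the linear equations (\ref{first}) is also a known method; see \cite{DH}. What shortens the argument here is the choice of $A^{-1}$, which yields (\ref{pos}) by counting eigenvalues, and the use of the numbers $a_j,b_j$ as unknowns in place of the entries of $D$.
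\end{remark}

\section{Estimates of the Least Dimension for Matrices of Even Order}\label{S.4}

\subsection{A preliminary result}

The matrix $B$ below was introduced in \cite{KT}; the case where $\bg$ is a unit vector goes back to Baumert \cite{Baumert}. We prove its exposedness by showing that every copositive matrix vanishing on $Z(B)$ annihilates a certain fixed vector.

\begin{proposition}\label{P1}
Let $A\in\COP(m)$ be exposed, with $Z(A)=\bigcup_{j\in J}\R_+\bu^j$ for a finite set $J$. Given $\bg\in\R^m_+$, put
\[
J_0:=\{j\in J:\ \supp(\bg)\subseteq\supp(\bu^j)\},\qquad L:=(I\ \ \bg),\qquad B:=L^\top AL.
\]
If $\bigcup_{j\in J_0}\supp(\bu^j)=[m]$, then $B$ is an exposed matrix of $\COP(m+1)$, and
\[
\dim\F(B)\le|J|+|J_0|+1.
\]
\end{proposition}

\noindent{\bf Proof.} The matrix $B$ is nonzero because its leading block is $A$, and it is copositive because $L$ has nonnegative entries. Put $\bar\bu^j:=(\bu^j,0)$ and $\bh:=(-\bg,1)$. Every $\bx\in\R^{m+1}$ can be written as
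\begin{equation}\label{split}
\bx=(L\bx,0)+x_{m+1}\bh .
\end{equation}
A vector $\bx\ge\bo$ is a zero of $B$ exactly when $L\bx\in Z(A)$. So $Z(B)$ consists of the nonnegative vectors of the form
\[
s\bar\bu^j+t\bh=(s\bu^j-t\bg,\ t),\qquad j\in J,\quad s,t\ge0.
\]
If $t>0$, nonnegativity forces $j\in J_0$. Hence $\F(B)$ lies in the span of the matrices
\[
\bar\bu^j(\bar\bu^j)^\top\ \ (j\in J),\qquad \bar\bu^j\bh^\top+\bh(\bar\bu^j)^\top\ \ (j\in J_0),\qquad \bh\bh^\top,
\]
which proves the dimension estimate.

Let $D\in\COP(m+1)$ and $Z(B)\subseteq Z(D)$. For $j\in J_0$ and all small $t>0$, the vector $\bar\bu^j+t\bh$ is a zero of $D$ with support $\supp(\bu^j)\cup\{m+1\}$. By (\ref{first}), the vector $D\bar\bu^j+tD\bh$ vanishes on this set for all such $t$, and hence so does $D\bh$. These sets cover $[m+1]$, so $D\bh=\bo$. By (\ref{split}), it follows that $D=L^\top D_0L$, where $D_0$ is the leading $m\times m$ block of $D$. This block is copositive and has every $\bu^j$ as a zero. Since $A$ is exposed, $D_0=cA$ for some $c$, and therefore $D=cB$. $\ \Box$

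\subsection{Bounds on $low(n)$ for even $n$}

\begin{theorem}\label{Teven}
For every even $n\ge6$, we have $n\le low(n)\le n+3$. For every even $n\ge8$, we have $low(n)\le n+2$.
\end{theorem}

\noindent{\bf Proof.} The lower estimate is Lemma~\ref{L2}. Let $A$ be the matrix of odd order $m:=n-1$ from Theorem~\ref{Todd}, so that $J=[m]$, and let $\bg$ be the indicator vector of $[m]\setminus\{1,2,4,5\}$. By (\ref{zeros}), we have $j\in J_0$ exactly when $\{j,j+1\}\subseteq\{1,2,4,5\}$, with indices taken modulo $m$. Thus
\[
J_0=\{1,4,5\}\ \mbox{ if } m=5,\qquad J_0=\{1,4\}\ \mbox{ if } m\ge7.
\]
The supports of $\bu^1$ and $\bu^4$ cover $[m]$. Proposition~\ref{P1} and Lemma~\ref{L1} now give a maximal face of $\CP(n)$ of dimension at most $m+|J_0|+1=n+|J_0|$. $\ \Box$

\begin{remark}
In \cite{KT}, the vector $\bg$ vanishes at four consecutive indices, which gives $|J_0|=3$. The gain of one for $n\ge8$ comes from using two separated pairs of indices. For $n=6$, the estimate $low(n)\le(n^2-5n+8)/2$ of \cite{HZ} gives $low(6)\le7$ and remains the better one.
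\end{remark}

\section{Conclusion}\label{S.5}

Theorems~\ref{Todd} and~\ref{Teven} contain the estimates (\ref{main}) in full and sharpen the upper one for even $n\ge8$. Apart from linear algebra, their proofs use only the supporting hyperplane theorem. They do not determine $low(n)$ for even $n$: for $n\ge8$, the possible values are $n$, $n+1$ and $n+2$.

\begin{thebibliography}{9}
\bibitem{HZ} Holmgren and Zhang, the work listed as reference~11 in \cite{KT}. Its Lemma~3.1 and Theorem~4.9 are quoted here from \cite[Section 2.2]{KT}.
\end{thebibliography}

\end{document}
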